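# Multi-label Multiple Kernel Learning by Stochastic Approximation: A Second-Moment Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Bucak, Jin and Jain bounded the expected duality gap of ML-MKL-SA, an algorithm that learns one combination of $s$ kernels for $m$ classes and solves one SVM per iteration. We give a short proof of their inequality, with its leading term exactly as stated and with explicit values of its unspecified constant $d$. We apply convexity to the sampled objective, which leaves all the noise in $\mathbb R^m$, where adding variances is enough. No auxiliary iterates or martingale concentration bounds are needed. The original statement requires two qualifications: the kernel update must carry an importance weight, and $d$ cannot be an absolute constant for all parameter values. Counterexamples show that the statement is false without either one.

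## 1 Introduction

Multiple kernel learning (MKL) is expensive when many classes share a kernel combination, since a full gradient takes one SVM per class. The algorithm ML-MKL-SA [1] samples a single class instead. Theorem 1 of [1] states that after $T$ iterations with step size $\eta$ and smoothing parameter $\delta$, the duality gap satisfies

$$\mathrm E[\Delta(\widehat p,\widehat\gamma)]\le\frac{\ln m+\ln s}{\eta T}+\eta\left(d\,\frac{m^2}{2\delta^2}\lambda_0^2n^2C^4+n^2C^2\right).\tag{1}$$

Here $n$ is the number of examples, $C$ is the SVM parameter, $\lambda_0$ is the largest eigenvalue of any kernel matrix, and $d$ is an unspecified constant. The original proof is in a supplementary document that was not available to us.

Several lines of work bear on (1). [2] solves games by multiplicative weights, [3] analyzes these weights by Hoeffding's lemma, and [4] combines them with smoothing and importance weighting. The remaining difficulty is that the maximum defining $\Delta$ lies inside the expectation; [5] discusses this pitfall. [6] handles it by analyzing a second mirror descent sequence, driven by the noise, and [7] applies that theory to worst-group loss. This doubles the logarithmic term. Rescaling the second sequence, or using a martingale maximal inequality, still leaves an error that grows with $\ln(ms)$. For Euclidean methods it is standard to bound the noise by its Euclidean norm instead (see [8] for recent bounds of this form), but for the kernel gradient that costs a factor $\sqrt s$. Better rates in $m$ are known for other algorithms [9, 10].

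In this work, we show that the Euclidean estimate suffices, with no factor depending on $s$. The algorithm is an *exact* multiplicative-weights method for an objective in which the $m$ classes are randomly reweighted. We therefore never compare sampled and true kernel gradients, and only need the variances of $m$ weights. The deterministic step is the argument of [3, Theorem 2.2], used once for both players, in the spirit of the joint potentials of [11, 12].

We obtain (1) for every $\eta$, $T$ and $\delta\in(0,1]$. If $\lambda_0C\ge1$ and $\eta\ge\delta/(mnC\sqrt T)$, then $d=10$ works. In general our $d$ depends on $\lambda_0C$ and, for smaller steps, on $ms$. The literal statement, with the printed pseudocode or with an absolute $d$, is false.

Section 2 contains the algorithm and the complete proof. Section 3 gives the counterexamples, which the proof does not use, and Section 4 closes with an open question.

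## 2 Multi-label Multiple Kernel Learning (ML-MKL)

Let $y^1,\dots,y^m\in\{-1,+1\}^n$ be the label vectors. Let $K^1,\dots,K^s$ be positive semidefinite kernel matrices, with $\lambda_0=\max_a\lambda_{\max}(K^a)>0$. Write $\mathcal P\subset\mathbb R^s$ and $\Gamma\subset\mathbb R^m$ for the probability simplices, $e_i$ for their vertices, and $\|\cdot\|$ for the Euclidean norm. The SVM value of class $k$ at $p\in\mathcal P$ is

$$H_k(p)=\max_{\alpha\in[0,C]^n}\Big\{\alpha^\top\mathbf 1-\sum_ap^aq_k^a(\alpha)\Big\},\qquad q_k^a(\alpha)=\tfrac12(\alpha\circ y^k)^\top K^a(\alpha\circ y^k).\tag{2}$$

Each $H_k$ is a maximum of affine functions, hence convex. Also

$$0\le H_k\le B:=nC,\qquad 0\le q_k^a\le G:=\lambda_0nC^2/2 .$$

### 2.1 The Minimax Framework

Put $H=(H_1,\dots,H_m)$. The objective and the duality gap of [1] are

$$\mathcal L(p,\gamma)=\gamma^\top H(p),\qquad\Delta(\widehat p,\widehat\gamma)=\max_{p\in\mathcal P,\,\gamma\in\Gamma}\big[\mathcal L(\widehat p,\gamma)-\mathcal L(p,\widehat\gamma)\big].$$

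**Algorithm 1 (ML-MKL-SA).** Given $\eta>0$ and $\delta\in(0,1]$, start from uniform $p_1$ and $\gamma_1$. For $t=1,\dots,T$:

1. Draw a class $j_t$ from $\gamma_t'=(1-\delta)\gamma_t+\frac\delta m\mathbf 1$, and put $\omega_t^k=\mathbb 1[j_t=k]/\gamma_t'^{\,k}$.
2. Find a maximizer $\alpha_t$ in (2) for class $j_t$ at $p_t$, and put $g_t^a=\omega_t^{j_t}\gamma_t^{j_t}\,q_{j_t}^a(\alpha_t)$.
3. Set $p_{t+1}^a\propto p_t^a\exp(\eta g_t^a)$ and $\gamma_{t+1}^k\propto\gamma_t^k\exp(\eta\,\omega_t^kH_k(p_t))$.

Return $\widehat p=\frac1T\sum_tp_t$ and $\widehat\gamma=\frac1T\sum_t\gamma_t$.

The text of [1] samples from $\gamma_t'$, while its pseudocode and gradient estimates are written for sampling from $\gamma_t$. Algorithm 1 follows the text and multiplies those estimates by $\gamma_t^{j_t}/\gamma_t'^{\,j_t}$. This keeps them unbiased, as Proposition 1 of [1] requires. Section 3.2 shows that (1) fails without this correction.

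Let $\mathrm E_t$ denote expectation given the first $t-1$ draws.

**Proposition 1.** *We have $0\le\omega_t^k\le m/\delta$, $\;\mathrm E_t[\omega_t^k]=1$ and $\mathrm E_t[(1-\omega_t^k)^2]\le m/\delta$.*

*Proof.* The weight equals $1/\gamma_t'^{\,k}\le m/\delta$ with probability $\gamma_t'^{\,k}$, and is zero otherwise. Its variance is $1/\gamma_t'^{\,k}-1$. ∎

### 2.2 Convergence Analysis

Define

$$M=\frac m\delta(B+G),\qquad\sigma=\eta M\sqrt T,\qquad d_0=\frac12\Big(1+\frac2{\lambda_0C}\Big)^2 .$$

**Theorem 1.** *For all $\eta>0$, $T\ge1$ and $\delta\in(0,1]$, Algorithm 1 satisfies*

$$\eta T\,\mathrm E[\Delta(\widehat p,\widehat\gamma)]\le\ln(ms)+\frac{\sigma^2}8+\min\{2\sigma,\ 16m^2s^2\sigma^2\}.\tag{3}$$

*Consequently, (1) holds with $d=\frac{17}8d_0$ when $\sigma\ge1$, and with $d=17m^2s^2d_0$ in all cases.*

*Proof.* The last sentence follows from (3), because $\sigma^2/(\eta T)=\eta\,d_0\frac{m^2}{2\delta^2}\lambda_0^2n^2C^4$.

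**Step 1: the sampled objective.** Let $\mathcal L_t(p,\gamma)=\sum_k\omega_t^k\gamma^kH_k(p)$. On pairs $(a,k)$, define

$$z(a,k)=p^a\gamma^k,\qquad z_t(a,k)=p_t^a\gamma_t^k,\qquad f_t(a,k)=g_t^a+\omega_t^kH_k(p_t)\in[0,M].$$

The update reads $z_{t+1}=z_te^{\eta f_t}/Z_t$, with $Z_t=\langle z_t,e^{\eta f_t}\rangle$. The second derivative of $x\mapsto\ln\langle z_t,e^{xf_t}\rangle$ is the variance of a variable in $[0,M]$, so it is at most $M^2/4$. This gives Hoeffding's lemma [13]: $\ln Z_t\le\eta\langle z_t,f_t\rangle+\eta^2M^2/8$.

In (2), $\alpha_t$ is optimal at $p_t$ and feasible at $p$, so $\mathcal L_t(p_t,\gamma_t)-\mathcal L_t(p,\gamma_t)\le g_t^\top(p-p_t)$. Since $\mathcal L_t$ is linear in $\gamma$,

$$\eta[\mathcal L_t(p_t,\gamma)-\mathcal L_t(p,\gamma_t)]\le\eta\langle z-z_t,f_t\rangle\le\langle z,\ln z_{t+1}-\ln z_t\rangle+\eta^2M^2/8.\tag{4}$$

**Step 2: adding variances.** Sum (4) over $t$. Replacing each $\mathcal L_t$ by $\mathcal L$ adds exactly $R(p,\gamma)=\gamma^\top U-H(p)^\top V$ to the left side, where

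$$U^k=\eta\sum_t(1-\omega_t^k)H_k(p_t),\qquad V^k=\eta\sum_t(1-\omega_t^k)\gamma_t^k .$$

By convexity of the $H_k$, on every sample path and for all $(p,\gamma)$,

$$\eta T[\mathcal L(\widehat p,\gamma)-\mathcal L(p,\widehat\gamma)]\le\ln(ms)+\sigma^2/8+\langle z,\ln z_{T+1}\rangle+R(p,\gamma).\tag{5}$$

By Cauchy–Schwarz, $|R(p,\gamma)|\le Y:=\|U\|+\sqrt m(B+G)\|V\|$, and $Y$ does not involve $(p,\gamma)$. By Proposition 1, the summands of $U^k$ and $V^k$ have conditional mean zero, so their variances add:

$$\mathrm E\|U\|^2\le\eta^2T\frac m\delta\,mB^2,\qquad\mathrm E\|V\|^2\le\eta^2T\frac m\delta .$$

Hence $\mathrm EY^2\le4\sigma^2$ and $\mathrm EY\le2\sigma$. In (5), drop $\langle z,\ln z_{T+1}\rangle\le0$, maximize over $(p,\gamma)$ and take expectations. This proves (3) with the term $2\sigma$, which completes the proof when $\sigma\ge1$.

**Step 3: small steps.** For $\sigma<1$ we keep the dropped term. Since $\mathcal L$ is continuous and convex-concave on compact convex sets, it has a saddle point by the minimax theorem [14]. Let $z_*$ be the product distribution of this point, and let $i_0=(a_0,k_0)$ index a largest entry of $z_*$. Put

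$$R_0=R(e_{a_0},e_{k_0}),\qquad\rho=1-z(i_0),\qquad\varepsilon=(2ms)^{-2}.$$

We have $\|\gamma-e_{k_0}\|\le2\rho$, and (2) gives $|H_k(p)-H_k(e_{a_0})|\le G\rho$. Thus $R(p,\gamma)\le R_0+2\rho Y$. We claim that

$$\langle z,\ln z_{T+1}\rangle+2\rho Y\le Y^2/\varepsilon.\tag{6}$$

If $z_{T+1}(i)\le1-\varepsilon$ for all $i\ne i_0$, the left side is at most $\rho(2Y-\varepsilon)\le Y^2/\varepsilon$. Otherwise some $i\ne i_0$ has $z_{T+1}(i)>1-\varepsilon$. The pairs other than $i$ then have $z_{T+1}<\varepsilon$ and carry at least half of $z_*$. At the saddle point the left side of (5) is nonnegative, so $0\le\ln(ms)+\frac18+\frac12\ln\varepsilon+Y$. This forces $Y\ge\frac12$, and then $2\rho Y\le4Y^2\le Y^2/\varepsilon$.

By (5) and (6), $\eta T\Delta\le\ln(ms)+\sigma^2/8+R_0+Y^2/\varepsilon$. The pair $i_0$ is not random, so $\mathrm ER_0=0$, and (3) follows. ∎

If $\lambda_0C\ge1$, as for unit-diagonal kernels with $C\ge1$, then $\frac{17}8d_0<10$. The step size proposed in [1], $\eta=n^{-1}m^{-1/3}\sqrt{(\ln m)/T}$, has $\sigma\ge1$ whenever $C\ge1$ and $m\ge2$.

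Step 3 serves only to keep the leading term exact for small steps. Steps 1 and 2 alone give the following bound for every step size.

**Corollary 1.** *For every $c>0$,*

$$\mathrm E[\Delta(\widehat p,\widehat\gamma)]\le\frac{\ln m+\ln s+c}{\eta T}+\Big(\frac18+\frac1c\Big)\eta M^2 .$$

*If $ms\ge2$ and $\eta=M^{-1}\sqrt{8\ln(ms)/T}$, then $\mathrm E[\Delta(\widehat p,\widehat\gamma)]\le\big(2+\sqrt{\ln(ms)/2}\big)M/\sqrt T$.*

*Proof.* For the first claim, use $2\sigma\le c+\sigma^2/c$ in (3). For the second, substitute $\sigma^2=8\ln(ms)$ in (3). ∎

## 3 Counterexamples

This section shows why the original statement has to be qualified.

### 3.1 Data Sets and Kernels

Take $n=2$, $C=1$ and $y^\pm=(1,\pm1)^\top$. Unless stated otherwise, class 1 has labels $y^+$ and all other classes have $y^-$. For $b,b'\in[0,1]$, let

$$K[b,b']=\tfrac12\big(b\,y^+y^{+\top}+b'\,y^-y^{-\top}\big).$$

This matrix has eigenvalues $b$ and $b'$, and the family is convex. For labels $y^+$, the objective in (2) is

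$$\alpha_1+\alpha_2-\tfrac b4(\alpha_1+\alpha_2)^2-\tfrac{b'}4(\alpha_1-\alpha_2)^2 .$$

Its unique maximizer is $(1,1)$, so $q=b$ and $H=2-b$. Likewise, labels $y^-$ give $q=b'$ and $H=2-b'$.

### 3.2 The Printed Versions of the Algorithm

**Proposition 2.** *Suppose that $g_t^a=q_{j_t}^a(\alpha_t)$, as printed in [1]. Then (1) fails for every $d$ independent of $\eta$ and $T$ in each of these cases:*

*(a) $\gamma_t$ replaces $\gamma_t'$ in line 1, as in the pseudocode of [1];*

*(b) $j_t$ is drawn from $\gamma_t'$, whatever the update of $\gamma_t$.*

*Proof.* On a fixed instance, the right side of (1) tends to $O(\eta)$ as $T\to\infty$. Let $\eta$ be small.

(a) Take $m=2$ and the single kernel $K[0,1]$, so that $\Delta=1-\widehat\gamma^1$. Put $u=\ln(\gamma^1/\gamma^2)$ and $\ell=\ln(1/\eta)$. Drawing class 1 adds $2\eta(1+e^{-u})$ to $u$. Drawing class 2 has probability $1/(1+e^u)$ and subtracts $\eta(1+e^u)$. Once $u\le-\ell$, only class 2 is drawn thereafter with probability at least $\prod_{t\ge0}(1+\eta e^{-\eta t})^{-1}\ge e^{-2}$. In that case $\Delta\to1$.

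Almost surely $u$ leaves $(-\ell,3\ell/2)$, since a long enough run of class 1 forces an exit and has probability bounded below. If it leaves at the top, it overshoots by at most 4. A further $\lfloor1/\eta\rfloor$ draws of class 1 would keep it in $[3\ell/2,3\ell/2+8]$. So class 2 is drawn during these steps with probability $\Omega(\sqrt\eta)$. That draw subtracts at least $\eta^{-1/2}$ and takes $u$ below $-\ell$. Hence $\liminf_T\mathrm E\Delta=\Omega(\sqrt\eta)$.

(b) Take $m=s=2$, $K^1=K[1,0]$ and $K^2=K[\delta/4,\delta/4]$. Class 1 is drawn with probability at least $\delta/2$. Thus $\ln(p_t^1/p_t^2)$ has bounded increments of conditional mean at least $\eta\delta/4$, and $p_t\to e_1$ almost surely. Since $H_2(e_1)=2$ and $\mathcal L(e_2,\cdot)=2-\delta/4$, we get $\liminf_T\mathrm E\Delta\ge\delta/4$. ∎

### 3.3 The Constant and the Rate

**Proposition 3.** *For Algorithm 1, inequality (1) fails*

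*(a) for every $d$ independent of $\lambda_0$, even under the restriction $\sigma\ge1$;*

*(b) for every $d$ independent of $s$, even when $m=n=2$ and $\lambda_0=C=\delta=1$.*

*In both parts $d$ is also independent of $\eta$ and $T$.*

*Proof.* Part (b) is proved in the supplementary material below. For (a), take $\delta=1$, the single kernel $K[0,\lambda]$, $\eta=\lambda/40$ and $T=\lceil400\lambda^{-2}\ln m\rceil$. Fix a large $m$ and let $\lambda\to0$. Then $\sigma\ge1$, $\Delta=\lambda(1-\widehat\gamma^1)$, and the right side of (1) is at most $\lambda/5+O(\lambda^3)$.

The increments of $\ln(\gamma_t^1/\gamma_t^2)$ are independent copies of $\eta m(2\cdot\mathbb 1[j=1]-(2-\lambda)\mathbb 1[j=2])$, with $j$ uniform. At $t=\lceil xT\rceil$, $0<x\le1$, their sum tends to a normal law with mean $10x\ln m$ and variance $2xm\ln m$. For large $m$, this law gives probability at least $0.45$ to the negative axis, where $\gamma_t^1\le\frac12$. Fatou's lemma in $x$ yields $\liminf\mathrm E\Delta/\lambda\ge0.225>1/5$. ∎

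Corollary 1 of [1] derives the rate $O(nm^{1/3}\sqrt{(\ln m)/T})$ by taking $\delta=m^{2/3}$, which exceeds 1. The next result, with $T=\lfloor m/2\rfloor-1$, rules out that rate for every choice of parameters.

**Proposition 4.** *For all $m,T,\eta,\delta$, there is an instance with $n=2$ and $s=C=\lambda_0=1$ on which $\mathrm E\Delta\ge1-(T+1)/m$.*

*Proof.* Use $K[0,1]$. Give labels $y^+$ to a uniformly random class $h$ and $y^-$ to the rest, so that $\Delta=1-\widehat\gamma^h$. Until $h$ is drawn, the run agrees with a run in which all labels are $y^-$. That run is independent of $h$. It draws $h$ with probability at most $T/m$ and gives it expected output weight $1/m$. Thus $\mathrm E\widehat\gamma^h\le(T+1)/m$, and the claim holds for some $h$. ∎

## 4 Conclusion and Future Work

The convergence of ML-MKL-SA follows from one telescoping sum and one variance computation. A short saddle-point argument preserves the exact leading term for arbitrarily small steps. In that range $d$ must depend on $s$. We have not determined whether it must also depend on $m$, or whether the factor $m^2s^2$ can be reduced.

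## Supplementary Material: Proof of Proposition 3(b)

Take $m=2$, $\delta=1$, $K^1=K[1,\frac34]$, $K^2=K[\frac34,1]$ and $K^a=0$ for $a\ge3$. Fix a small $\theta>0$ and put

$$\eta=\theta/\sqrt T,\qquad\tau=\eta T,\qquad s=2+\lceil e^{7\tau/8}\rceil .$$

Then $\sigma=6\theta$, and (1) asserts that $\tau\,\mathrm E\Delta-\ln(2s)\le(8d+4)\theta^2$. We show that the left side exceeds $\theta$ when $\theta$ is small and $T$ is large in terms of $\theta$. All $O$-constants are absolute, and $o(1)$ refers to $T\to\infty$.

**Dynamics.** Write $\omega_t=(1+\xi_t,1-\xi_t)$, where the $\xi_t$ are independent uniform signs. For $a=1,2$, put

$$\mu_t=p_t^1+p_t^2,\qquad x_t^a=\ln\frac{p_t^a}{1-\mu_t},\qquad u_t=\ln\frac{\gamma_t^1}{\gamma_t^2},\qquad S_t=\eta\sum_{t'<t}\xi_{t'} .$$

With $v=x_{T+1}^1-x_{T+1}^2$, the updates give

$$u_{t+1}-u_t=-\tfrac\eta4(p_t^1-p_t^2)+\eta\xi_t(4-\tfrac74\mu_t),\qquad v=\tfrac\eta4\sum_t\big(\tanh\tfrac{u_t}2+\xi_t\big).\tag{7}$$

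The conditional mean increments of $x^1$ and $x^2$ lie in $[3\eta/4,\eta]$ and sum to $7\eta/4$.

Let $W$ be the largest absolute value reached up to time $T+1$ by $S$ and by the martingale parts of $u,x^1,x^2$. The choice of $s$ gives

$$x_{T+1}^1+x_{T+1}^2=O(1+W).\tag{8}$$

The four martingales have increments at most $4\eta$ in absolute value. The maximal Azuma–Hoeffding inequality [13] therefore gives $\Pr(W>w)\le8e^{-w^2/(32\theta^2)}$.

Let $J=\eta\sum_{t\le T}S_t$, and let $\zeta\in\{+1,-1\}$ be its sign. By the central limit theorem, $(J/(\theta\tau),S_{T+1}/\theta)$ tends to a centered normal vector with variances $\frac13$ and $1$ and covariance $\frac12$. Hence the event

$$A=\{W\le\theta^{0.9},\ |J|\ge\theta^{2.5}\tau\}$$

has $\Pr(A^c)=O(\theta^{1.5})$.

**The last iterate on $A$.** By (8), $x_{T+1}^1=v/2+O(1)$ and $x_{T+1}^2=-v/2+O(1)$. With $r_t=\eta(T+1-t)$, the bounds on the mean increments give

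$$-r_t-O(1)\le x_t^a-x_{T+1}^a\le-\tfrac34r_t+O(1).\tag{9}$$

Since $p_t^a\le e^{x_t^a}$, both $\mu_t$ and $|u_t-4S_t|\le2\eta\sum_{t'<t}\mu_{t'}$ are $O(e^{|v|/2-3r_t/4})$. Splitting the sums at $r_t=2|v|/3$ yields

$$\eta\sum_t\mu_t\le\tfrac23|v|+O(1),\qquad\eta\sum_t\big|\tanh\tfrac{u_t}2-\tanh2S_t\big|\le\tfrac43|v|+O(1).\tag{10}$$

Also $\tanh2S_t=2S_t+O(\theta^{2.7})$. Therefore (7) gives

$$|v-J/2|\le|v|/3+O(1+\theta^{2.7}\tau)\le|v|/3+|J|/6 .$$

So $v$ has sign $\zeta$, and $|J|/4\le|v|\le|J|\le\theta^{0.9}\tau$. In particular, $|v|\to\infty$ uniformly on $A$.

Suppose $\zeta=+1$. By (9), $\eta\sum_tp_t^2=O(1)$, and $p_t^1=1-o(1)$ whenever $r_t\le v/4$. Then (7) gives $u_{T+1}\le-v/32+O(1)$, so $z_{T+1}(1,2)=1-o(1)$. Symmetrically, $z_{T+1}(2,1)=1-o(1)$ if $\zeta=-1$.

**The gap.** Here each $H_k$ is affine, and $\ln Z_t\ge\eta\langle z_t,f_t\rangle$ by Jensen's inequality. The derivation of (5) therefore reverses: for every pair $(a,k)$,

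$$\tau\Delta-\ln(2s)\ge\ln z_{T+1}(a,k)+R(e_a,e_k).$$

Put $R_{+1}=R(e_1,e_2)$ and $R_{-1}=R(e_2,e_1)$. On $A$, the pair found above gives the lower bound $R_\zeta-o(1)$. Off $A$, choose the heavier class and the heavier of kernels 1 and 2. By (8) and $|R|\le Y$, this gives the lower bound $R_\zeta-O(1+W+Y)$. Since $\mathrm E(W+Y)^2=O(\theta^2)$, Cauchy–Schwarz shows that

$$\tau\,\mathrm E\Delta-\ln(2s)\ge\mathrm ER_\zeta-O(\theta^{1.5})-o(1).$$

Both $R_{+1}$ and $R_{-1}$ have mean zero, so $\mathrm ER_\zeta=\frac12\mathrm E[\zeta(R_{+1}-R_{-1})]$. The definitions of $U$ and $V$ give

$$R_{+1}-R_{-1}=\tfrac{15}4S_{T+1}-\tfrac74\,\eta\sum_t\xi_t\mu_t .$$

By (10) and the bound on $\Pr(A^c)$, we have $\mathrm E(\eta\sum_t\xi_t\mu_t)^2\le\eta^2\,\mathrm E\sum_t\mu_t=O(\theta^{2.9})$. The normal limit, with $\mathrm ES_{T+1}^2=\theta^2$ for uniform integrability, gives $\mathrm E[\zeta S_{T+1}]\to\theta\sqrt{3/(2\pi)}$. Thus

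$$\liminf_{T\to\infty}\big(\tau\,\mathrm E\Delta-\ln(2s)\big)\ge\tfrac{15}8\sqrt{\tfrac3{2\pi}}\;\theta-O(\theta^{1.45})>\theta$$

for small $\theta$. Taking also $\theta<1/(8d+4)$ contradicts (1). ∎
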